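# THE PRICE OF SUPPORT SIZE IN THE RIP PHASE TRANSITION AT HIGH UNDERSAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sufficient conditions for $k$-sparse recovery by $\ell^1$-minimization that are monotone functions of a bounded number of maxima over $m$-column submatrices. The functions being maximized are arbitrary. Like any RIP condition, the condition must remain sufficient for matrices with fewer columns. Consider $n\times N$ Gaussian matrices with $\Lambda=\log(N/k)\to\infty$ and $\Lambda=k^{o(1)}$. If $m=O(k\Lambda^\tau)$ with $0\le\tau<1$, every such condition needs at least $((e-1)(1-\tau)-o(1))\,k\log\Lambda$ more measurements than recovery does. Hence none reaches the strong phase transition when $n/N$ is small. For $m=tk$ with $t>0$ fixed, we determine the best possible leading constant in the number of measurements and give a condition that attains it.

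## 1. INTRODUCTION

In compressed sensing (CS), the *restricted isometry property* (RIP) certifies sparse recovery by inspecting a few columns of the encoder at a time. Blanchard and Thompson [5] tuned the support sizes in a condition of Cai, Wang and Xu [7], with the aim of closing the gap between the RIP phase transition and the polytope phase transition of Donoho and Tanner. In this article we bound how far that program can go, even if the RIP constants are replaced by arbitrary functions of submatrices. At high undersampling the gap cannot be closed, and the leading-order cost of each support size can be computed exactly.

### 1.1 Sparse Recovery and Local Conditions

For an $n\times N$ matrix $A$, let $\mathrm{StrongEquiv}(A,\ell^1)$ be the event that every $k$-sparse $x$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$. By the null space property [15, Ch. 4], it fails exactly when
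$$\|h_S\|_1\ge\|h_{S^c}\|_1\quad\text{for some }h\in\ker A\setminus\{0\},\ |S|\le k.\tag{1}$$
Unmarked norms are Euclidean. The asymmetric RIP constants $L(m),U(m)$ are the least nonnegative numbers such that $1-L(m)\le\|Ax\|^2\le1+U(m)$ for all $m$-sparse unit vectors $x$.

**Definition 1.1** (Local Condition). *A local statistic of support size $m$ has the form $R(A)=\max_Tf(A_T)$. Here $f$ is any real Borel function of $n\times m$ matrices, and $T$ ranges over $m$-tuples of distinct column indices. A local condition with $q$ terms is an inequality*
$$\mu(R_1(A),\dots,R_q(A))<1,$$
*where $\mu$ is Borel and nondecreasing in each argument. It is sufficient if it implies $\mathrm{StrongEquiv}$ for every matrix with $n$ rows and between $N/2$ and $N$ columns. All of these functions may depend on $(k,n,N)$.*

*Remark 1.2.* RIP constants and restricted orthogonality constants involving at most $m$ columns are local statistics of support size $m$. The conditions of [5, 7, 8, 22] are therefore sufficient local conditions. A requirement that each of any number of these constants stay below a prescribed bound needs only one term.

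### 1.2 An Overview of Earlier Conditions and Obstructions

The condition of [5] is
$$L((1+\alpha)k)+\frac{L((1+\alpha+\beta)k)+U((1+\alpha+\beta)k)}{2\sqrt\beta}<1,\qquad2\alpha\le\beta\le4\alpha.\tag{2}$$
Cai and Zhang [8] later proved that $\max\{L(tk),U(tk)\}<\sqrt{1-1/t}$ is sufficient and sharp for $t\ge4/3$. Zhang and Li [22] settled $t<4/3$, and the example for $t=2$ is due to Davies and Gribonval [9]. Sharpness in these results concerns one particular statistic.

For Gaussian matrices, Bah and Tanner [3] obtained $n\ge37k\log(N/n)$ from an RIP condition as $n/N\to0$. The polytope analysis gives the constant $2e$ [13].

Cahill, Chen and Wang [6] separated the null space property from the RIP by a construction. Planted models give conditional lower bounds on the running time of RIP certification [11, 21]. The work closest to our leading-order calculation is that of Dong, Jiang, Pham and Yao [12]. They use relative entropy constraints to describe the Gram matrices of fixed size that occur in a random matrix. Such constraints appear below for growing support sizes, and we assume no continuity of the statistics.

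### 1.3 The Phase Transition Framework and the Main Results

A *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries. Throughout, $\Lambda=\log(N/k)$.

**Definition 1.3** (High-Undersampling Asymptotic). *The problem sizes satisfy $k\to\infty$, $\Lambda\to\infty$ and $\log\Lambda=o(\log k)$.*

All limits refer to this asymptotic unless stated otherwise. It allows $N/k$ to grow arbitrarily slowly, and it allows $N=k^C$ for any $C>1$. Put
$$n_\beta:=2k\big(e\Lambda-(e-1)\beta\log\Lambda\big).$$

**Theorem 1.4** (The Gap). *Let $A$ be Gaussian, under Definition 1.3.*

*(a) If $n\ge n_{3/2}+9k$, then eventually $\mathrm{StrongEquiv}(A,\ell^1)$ fails with probability at most $2e^{-k}$.*

*(b) Fix $q$, $\tau\in[0,1)$ and $\beta>1+\tau/2$. If $n\le n_\beta$, then every sufficient local condition with $q$ terms and support size $O(k\Lambda^\tau)$ holds with probability tending to zero.*

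So for $n=\lfloor n_\beta\rfloor$ with $1+\tau/2<\beta<3/2$, recovery succeeds but no such condition certifies it. Part (a) is a standard calculation, and the new content is (b).

The restriction $\tau<1$ is necessary. Extreme points of $\ker A\cap\{\|h\|_1\le1\}$ are $(n+1)$-sparse, so strong equivalence is itself a local condition of support size $n+1=O(k\Lambda)$.

**Definition 1.5** (Support Size Function). *For $(\sqrt{17}-3)/2<g\le2/3$, let*
$$g_1=g^2+3g-2,\qquad g_2=(2g-1)(2-g),\qquad t=\frac{2g_1}{(2-g)g_2}.\tag{3}$$
*The map $g\mapsto t$ increases from $0$ to $3/2$. Define $\gamma(t)=2/\varphi(t)$, where*
$$\varphi(t)=\begin{cases}3g-2+t^{-1}\log(g_2/g^3),&0<t\le3/2,\\ t^{-1}\log t,&3/2\le t\le e,\\ 1/e,&t\ge e.\end{cases}$$

**Theorem 1.6** (The Exact Constant). *Fix $t,\varepsilon>0$ and $q$. Let $A$ be Gaussian, under Definition 1.3.*

*(a) If $n\ge(\gamma(t)+\varepsilon)k\Lambda$, then a sufficient local condition with two terms and support size at most $tk$ eventually holds with probability at least $1-e^{-k}$.*

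*(b) If $n\le(\gamma(t)-\varepsilon)k\Lambda$, then every sufficient local condition with $q$ terms and support size at most $tk$ holds with probability tending to zero.*

In the proportional-growth asymptotic of [4], $n/N\to\delta$ and $k/n\to\rho$. Let $\rho_S(\delta)$ be the true strong phase transition, that is, the supremum of the levels below which strong equivalence has probability tending to one. Fix $q\ge2$. Let $\rho_S^{loc}(\delta;t)$ be the supremum of those $\rho<1$ for which, along some such sequence, sufficient local conditions with $q$ terms and support size at most $tk$ hold with probability tending to one.

**Corollary 1.7.** *As $\delta\to0$ with $t$ fixed, $1/\rho_S^{loc}(\delta;t)\sim\gamma(t)\log(1/\delta)$. If $t=O(\log^\tau(1/\delta))$ with $0\le\tau<1$, then*
$$\frac1{\rho_S^{loc}(\delta;t)}-\frac1{\rho_S(\delta)}\ge\big((e-1)(1-\tau)-o(1)\big)\log\log\frac1\delta.$$

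Section 2 proves the positive statements. Section 3 proves a comparison theorem for planted columns, and Section 4 derives the lower bounds from it. The letter $C$ denotes constants that do not depend on the problem size.

## 2. SUFFICIENT CONDITIONS FOR STRONG $\ell^1/\ell^0$ EQUIVALENCE

We change the shape of (2) in two ways. The two terms are added before the maximum is taken, and only $r\le k$ of the largest coordinates are inspected.

**Definition 2.1** (Joint RIP Function). *For integers $1\le r\le k$ and $s\ge1$, let*
$$\Theta_{r,s}=\max\Big\{1-\|Au\|^2-\sqrt{r/s}\,\langle Au,Aw\rangle\Big\},$$
*where $u,w$ are unit vectors with disjoint supports of total size at most $r+s$. Set*
$$\mu_{r,s}=\frac kr\,\Theta_{r,s}+\Big(\frac kr-1\Big)U(2).$$

**Theorem 2.2.** *If $A$ has at least $r+s$ columns and $\mu_{r,s}<1$, then $\mathrm{StrongEquiv}(A,\ell^1)$ holds.*

The proof uses pivotal sampling [10], which also yields the polytope lemma of [8]. The idea of paying for sampling variance with a constant of very small support size appears in [17].

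**Lemma 2.3** (Rounding). *Suppose $0\le x_i\le y$ and $\|x\|_1\le jy$, with $j$ an integer. There is a random $j$-sparse vector $X$, supported within the support of $x$, with $\mathbb EX=x$ and $\|X\|_1=\|x\|_1$. Its entries lie in $[0,y]$, at most one lies in $(0,y)$, and*
$$\mathbb E\|A(X-x)\|^2\le(1+U(2))\,\mathbb E\|X-x\|^2.$$

*Proof.* While two entries lie in $(0,y)$, transfer a mean-zero random amount between them so that one reaches $0$ or $y$. This produces a finite martingale with $2$-sparse increments. Orthogonality of the increments gives the inequality. □

*Proof of Theorem 2.2.* Suppose (1) holds, with $|S|=k$. After changing column signs, $h\ge0$. Let $H=\|h_S\|_1>0$.

If $h_S$ is $r$-sparse, put $X=h_S$. Otherwise choose $y$ so that the numbers $p_i=\min(1,h_i/y)$, $i\in S$, sum to $r$. Obtain $X$ from $h_S$ by rounding the entries smaller than $y$. Then $X_i$ equals $\max(h_i,y)$ with probability $p_i$ and is zero otherwise. Both $p_i$ and $\mathbb EX_i^2=h_i\max(h_i,y)$ are nondecreasing in $h_i$, so Chebyshev's sum inequality gives
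$$\|h_S\|^2=\sum_{i\in S}p_i\,\mathbb EX_i^2\ge\frac rk\,\mathbb E\|X\|^2.$$
In either case $X$ is $r$-sparse, $\|X\|^2\ge H^2/r$, and $\mathbb E\|X-h_S\|^2\le(1-r/k)\mathbb E\|X\|^2$.

Let $T_1=\{i\notin S:h_i>H/s\}$, so that $|T_1|<s$. The other entries outside $S$ sum to at most $(s-|T_1|)H/s$. Round them at level $H/s$, independently of $X$, to an $(s-|T_1|)$-sparse vector $w$. Put $u=X+h_{T_1}$. Then $\|w\|^2\le H^2/s\le(r/s)\|u\|^2$, and hence
$$\langle Au,A(u+w)\rangle\ge(1-\Theta_{r,s})\|u\|^2.$$
On the other hand $\mathbb E(u+w)=h\in\ker A$, so independence gives
$$\mathbb E\langle Au,A(u+w)\rangle=\mathbb E\|A(X-h_S)\|^2\le(1+U(2))(1-r/k)\,\mathbb E\|u\|^2.$$
Together these imply $\mu_{r,s}\ge1$. □

*Proof of Theorem 1.6(a).* For $t\ge3/2$ take $a_*=1$ and $b_*=\theta=\min(t,e)-1$. For $t<3/2$ use (3) and take
$$a_*=\frac{g_1}{g_2},\qquad b_*=\frac{g\,a_*}{2-g},\qquad\theta=\frac{g_1}{g(2-g)}.\tag{4}$$
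In the latter case $a_*+b_*=t$ and $1-a_*=g(2-3g)/g_2>0$. Moreover $2\theta(1-a_*)=t(2-3g)$ and
$$1+2\theta-\theta^2\frac{a_*}{b_*}=\frac{2g^3-(3g-2)^2}{g^3(2-g)}=\frac{g_2}{g^3}.$$
Thus, in all cases,
$$\Phi:=\log(1+2\theta-\theta^2a_*/b_*)-2\theta(1-a_*)=(a_*+b_*)\varphi(t).$$

Let $r=\lfloor a_*k\rfloor$ and $s=\lfloor b_*k\rfloor$, and fix a small $\epsilon>0$. For independent standard normals $X,Y$,
$$\mathbb E\,e^{-\theta(X^2+\sqrt{r/s}\,XY)}=(1+2\theta-\theta^2r/s)^{-1/2}.$$
For a fixed admissible pair $(u,w)$, Markov's inequality therefore gives
$$\mathrm{Prob}\Big(\|Au\|^2+\sqrt{r/s}\,\langle Au,Aw\rangle\le1-a_*+3\epsilon\Big)\le e^{-n(\Phi-6\theta\epsilon-o(1))/2}.$$

The usual singular value and union bounds [15, Ch. 9] give $U(r+s)\le C$ and $U(2)\le\epsilon$, except with probability $e^{-\Omega(n)}$. On this event, a net of fixed mesh approximates $\Theta_{r,s}$ to within $\epsilon$. The net has
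$$\binom N{r+s}e^{O(k)}=e^{(a_*+b_*+o(1))k\Lambda}$$
elements, while $n\Phi/2\ge(1+\varepsilon/\gamma(t))(a_*+b_*)k\Lambda$. For small $\epsilon$, a union bound gives $\Theta_{r,s}\le a_*-2\epsilon$, except with probability $e^{-\Omega(n)}$. Then $\mu_{r,s}\le(k/r)(a_*-\epsilon)<1$. □

*Proof of Theorem 1.4(a).* We use two facts of conic geometry [2, 19]. Let $\mathcal C$ be a closed convex cone that is not a subspace, and let $V$ be the integer random variable whose law is given by its intrinsic volumes. First, $\mathrm{Prob}(\mathcal C\cap\ker A\ne\{0\})\le2\,\mathrm{Prob}(V>n)$. Second, the squared distance from a standard Gaussian vector $X$ to the polar cone $\mathcal C^\circ$ has the mixture law $\chi^2_V$. With $\theta=1-1/e$, these give
$$\mathrm{Prob}(\mathcal C\cap\ker A\ne\{0\})\le2e^{-n/2}\,\mathbb Ee^{V/2}=2e^{-n/2}\,\mathbb Ee^{\theta\,\mathrm{dist}^2(X,\mathcal C^\circ)/2}.$$

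Take $\mathcal C=\{h:\langle\sigma,h_S\rangle\ge\|h_{S^c}\|_1\}$, where $|S|=k$ and $\sigma$ is a sign vector. For any $\lambda>0$,
$$\mathrm{dist}^2(X,\mathcal C^\circ)\le\sum_{i\in S}(X_i+\lambda\sigma_i)^2+\sum_{i\notin S}(|X_i|-\lambda)_+^2.$$
Each $i\in S$ contributes the factor $e^{1/2+(e-1)\lambda^2/2}$ to the exponential moment. Each other index contributes at most
$$1+\frac{2e^{-\lambda^2/2}}{\sqrt{2\pi}}\int_0^\infty\frac{y^2}2e^{-\lambda y}\,dy\le1+\lambda^{-3}e^{-\lambda^2/2}.$$
Choose $\lambda^2/2=\Lambda-\frac32\log\Lambda$, so that eventually $N\lambda^{-3}e^{-\lambda^2/2}\le k$. There are at most $e^{k(\Lambda+2)}$ pairs $(S,\sigma)$. Hence (1) has probability at most $2\exp(7k/2-(n-n_{3/2})/2)\le2e^{-k}$. □

## 3. COMPARING PLANTED AND INDEPENDENT COLUMNS

We will plant a correlated block of columns that destroys recovery. This section shows that whatever a local statistic finds in such a block, it also finds in a large enough independent sample.

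A *point* is a pair $(z,\xi)\in\mathbb R^d\times\mathbb R$. Let $\pi$ be the product of the standard Gaussian law for $z$ and an arbitrary law for the *mark* $\xi$.

**Definition 3.1** (Planted Set). *Fix a constant $C_0$. Suppose that*
$$k\le M\le k\Lambda,\qquad d\le C_0k\Lambda,\qquad m\le k\Lambda,\qquad\Lambda^{-4}\le\eta\le1/4.$$
*Let $K$ be a symmetric $M\times M$ matrix with $|K_{ij}|\le C_0/M$ and $I+K\succeq\eta I$. Let $Z$ be a $d\times M$ matrix with independent $\mathcal N(0,I+K)$ rows. Attach independent marks to its columns to obtain points $Y_1,\dots,Y_M$.*

*Fix a smooth probability density $\psi_0$ with compact support in $(1,2)$. Independently of $Y$, draw $p$ with density $\psi(p)=\eta^{-1}\psi_0((1-p)/\eta)$. Let $\omega$ contain each index independently with probability $p$. The planted set is $Y_\omega=\{Y_i:i\in\omega\}$.*

For an index set $J$, let $K_J$ be the principal submatrix. Define
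$$F(J)=\operatorname{tr}K_J-\log\det(I+K_J),\qquad x_j=j\log(eM/j)+10\log M,$$
$$\log\Delta=\max_{1\le|J|\le m}\left\{\frac{dF(J)}{2|J|}+C_1\Big(1+\frac{\sqrt{d\,x_{|J|}}}M\Big)\right\},\tag{5}$$
where $C_1$ is a sufficiently large constant depending on $C_0$. The numbers $x_j$ increase for $j\le M$ and are eventually at most $2M$.

**Theorem 3.2** (Comparison). *Let $\mathcal B$ be any Borel family of sets of at most $m$ points. A sample of $\lceil CM\Delta\log\Lambda\rceil$ independent points from $\pi$ contains a member of $\mathcal B$ with probability at least*
$$\mathrm{Prob}(Y_\omega\text{ contains a member of }\mathcal B)-o(1).$$
*The error is uniform in $\mathcal B$ and in the law of the marks.*

The proof has two steps. The first halves the size of the sets in $\mathcal B$. It is the basic step of the spread lemma [1, 16], and we adapt its proof from Mossel, Niles-Weed, Sun and Zadik [20]. Halving all the way to zero would cost a factor $\log m$, which proportional growth does not allow. We therefore stop after $O(\log\Lambda)$ rounds and finish by Gaussian interpolation. Thinning is also used to avoid the logarithm in [14], building on [18]. There the spread bound is assumed at every order, whereas here it is available only up to order $m$.

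We use the Hanson–Wright inequality in the following form. For independent standard Gaussian vectors $X_l$ and a symmetric matrix $B$,
$$\mathrm{Prob}\Big(\Big|\sum_{l=1}^d(X_l^TBX_l-\operatorname{tr}B)\Big|>C\|B\|_F(\sqrt{dx}+x)\Big)\le2e^{-x}.\tag{6}$$
Taking $x=x_{|J|}$ permits a union bound over all nonempty $J$, with total error at most $2M^{-9}$.

Let $\mathcal L_J$ be the density of $Y_J$ relative to $\pi^J$. Write the rows of $Z_J$ as $(I+K_J)^{1/2}X_l$. Then
$$\log\mathcal L_J(Y_J)=\frac d2F(J)+\frac12\sum_{l=1}^d(X_l^TK_JX_l-\operatorname{tr}K_J).$$
Since $\|K_J\|_F\le C_0|J|/M$, inequality (6) shows that the event
$$\mathcal G=\{\mathcal L_J(Y_J)\le\Delta^{|J|}\text{ for all }|J|\le m\}$$
has probability $1-o(1)$. Let $\mathcal E(\mathcal B)$ be the event that $\mathcal G$ holds and $Y_\omega$ contains a member of $\mathcal B$.

**Lemma 3.3** (Halving). *Suppose the members of $\mathcal B$ have size at most $s\le m$. Let $W$ be an independent $M\times\kappa$ array of independent points from $\pi$, where $\kappa=\lceil64\Delta\rceil$. Let $\mathcal B_W$ consist of the sets of size at most $s/2$ whose union with $W$ contains a member of $\mathcal B$. Then*
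$$\mathrm{Prob}(\mathcal E(\mathcal B_W))\ge\mathrm{Prob}(\mathcal E(\mathcal B))-2^{1-s}.$$

*Proof.* On $\mathcal E=\mathcal E(\mathcal B)$, let $T$ be the first subset of $\omega$, in a fixed ordering, with $Y_T\in\mathcal B$. For each index set $T'$ of size at most $s$, let $f_{T'}$ be the density of $\mathrm{Prob}(\mathcal E,\,T=T',\,Y_{T'}\in\cdot)$ relative to $\pi^{T'}$. Choose it to vanish outside $\mathcal B$. For $|J|\le s$, the definition of $\mathcal G$ gives
$$\sum_{T'\supseteq J}\int f_{T'}(y_J,\cdot)\,d\pi^{T'\setminus J}\le\Delta^{|J|}\quad\text{for almost every }y_J,\tag{7}$$
because the left side is the density of $\mathrm{Prob}(\mathcal E,\,J\subseteq T,\,Y_J\in\cdot)$.

Choose independent uniform positions $c_i\in\{1,\dots,\kappa\}$. Form $W'$ from $W$ by replacing entry $(i,c_i)$ with $Y_i$ for each $i\in T$. Relative to the law of $W$, the measure $\mathrm{Prob}(\mathcal E,\,W'\in\cdot)$ has density
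$$\mathcal Z(W')=\sum_{T'}\ \sum_{c'\in\{1,\dots,\kappa\}^{T'}}\kappa^{-|T'|}f_{T'}\big((W'_{i,c_i'})_{i\in T'}\big).$$
Consequently $\mathrm{Prob}(\mathcal E,\,\mathcal Z(W')\le2^{-s})\le2^{-s}$.

The *overlap* of a term is $J=\{i\in T\cap T':c_i'=c_i\}$. Let $\mathcal Z^+$ be the sum of the terms with $|J|>s/2$. For given $T'$ and $J$ there are at most $\kappa^{|T'|-|J|}$ such terms, and their entries outside $J$ come from $W$. Averaging over $W$ and using (7), we have almost surely on $\mathcal E$
$$\mathbb E_W\mathcal Z^+\le\sum_{J\subseteq T,\ |J|>s/2}(\Delta/\kappa)^{|J|}\le2^s\,64^{-s/2}=4^{-s}.$$
So $\mathrm{Prob}(\mathcal E,\,\mathcal Z^+\ge2^{-s})\le2^{-s}$. On the rest of $\mathcal E$, some positive term has an overlap $J$ of size at most $s/2$. Then $Y_J\cup W$ contains a member of $\mathcal B$. □

**Lemma 3.4** (Interpolation). *Suppose the members of $\mathcal B$ have size at most $\ell=M/\Lambda^{52}$. Replacing $K$ by $0$ changes the probability that $Y_\omega$ contains a member of $\mathcal B$ by $o(1)$, uniformly in $\mathcal B$.*

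*Proof.* Give the rows of $Z$ covariance $\Sigma=I+\theta K\succeq\eta I$, where $0\le\theta\le1$. Let $\chi(\omega)$ indicate that $Y_\omega$ contains a member of $\mathcal B$. For fixed $p\in[1-2\eta,1-\eta]$, put $u(\theta,p)=\mathbb E\chi(\omega)$ and $z=p/(1-p)\le\Lambda^4$.

*Step 1: the derivatives.* Differentiating the Gaussian density $\Gamma$ of $Z$ gives
$$2\,\partial_\theta u=\sum_{i,j}K_{ij}\,\mathbb E[\chi H_{ij}],\qquad H=\Sigma^{-1}Z^TZ\Sigma^{-1}-d\,\Sigma^{-1}.$$
Here $H_{ij}\Gamma=\langle\nabla_i,\nabla_j\rangle\Gamma$, where $\nabla_i$ acts on column $i$. Thus $H_{ij}$ has mean zero given all columns except column $i$, and likewise for $j$. We may therefore replace $\chi$ by $\chi(\omega)-\chi(\omega\setminus i)$ when $i=j$. When $i\ne j$, we may replace it by
$$\chi(\omega)-\chi(\omega\setminus i)-\chi(\omega\setminus j)+\chi(\omega\setminus\{i,j\}).\tag{8}$$

Define the pivotal sets
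$$P(\omega)=\{i\in\omega:\chi(\omega\setminus i)<\chi(\omega)\},\qquad Q(\omega)=\{i\notin\omega:\chi(\omega)<\chi(\omega\cup i)\}.$$
We have $|P|\le\ell$, since every member of $\mathcal B$ inside $Y_\omega$ contains $Y_P$. By monotonicity, (8) equals $1$ when $i,j\in P(\omega)$. It equals $-1$ when $i,j\in\omega\cap Q(\omega\setminus\{i,j\})$, and $0$ otherwise. Adding two indices to a configuration multiplies its probability by $z^2$. Hence
$$2\,\partial_\theta u=\mathbb E\sum_{i,j\in P}K_{ij}H_{ij}-z^2\,\mathbb E\sum_{i\ne j\in Q}K_{ij}H_{ij}.\tag{9}$$
The same differences give the Margulis–Russo formulas, where primes denote derivatives in $p$:
$$pu'=\mathbb E|P|=z\,\mathbb E|Q|,\qquad p^2u''=\mathbb E|P|(|P|-1)-z^2\,\mathbb E|Q|(|Q|-1).$$
In particular,
$$\mathbb E|P|^2+z^2\,\mathbb E|Q|^2\le(z+2\ell)pu'-p^2u''.\tag{10}$$

*Step 2: a uniform bound on the sums.* The rows of $Z\Sigma^{-1}$ have covariance $\Sigma^{-1}\preceq\eta^{-1}I$. So $\sum_{i,j\in J}K_{ij}H_{ij}$ has the form in (6), with $\|B\|_F\le C_0|J|/(\eta M)$. Also $x_j/M\le C\sqrt{j/M}$ and $d\le C_0\Lambda M$. Except with probability $2M^{-9}$, all $J$ therefore satisfy
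$$\Big|\sum_{i,j\in J}K_{ij}H_{ij}\Big|\le C\Lambda^{9/2}|J|\Big(\frac{|J|}M\Big)^{1/4}.$$
Applying this to singletons shows that omitting the diagonal at most doubles the bound. Put $\zeta=\Lambda^{-14}$ and use $a^{1/4}\le\zeta+a/\zeta^3$. With or without the diagonal, the sum is then eventually at most
$$\Lambda^5\Big(\zeta|J|+\frac{|J|^2}{\zeta^3M}\Big)$$
in absolute value. Since $\mathbb EH_{ij}^2\le2d/\eta^2$, Cauchy–Schwarz shows that the exceptional event contributes $O(\Lambda^{13}M^{-3})=o(1)$ to (9). By (10),
$$2|\partial_\theta u|\le\Lambda^5\Big(\zeta(1+z)pu'+\frac{(z+2\ell)pu'-p^2u''}{\zeta^3M}\Big)+o(1).$$

*Step 3: averaging over $p$.* The function $u$ is nondecreasing in $p$ and takes values in $[0,1]$. Thus
$$\int\psi u'\,dp\le\|\psi\|_\infty\le C\Lambda^4,\qquad\Big|\int\psi p^2u''\,dp\Big|\le\|(p^2\psi)''\|_{L^1}\le C\Lambda^8.$$
It follows that
$$\Big|\partial_\theta\int\psi u\,dp\Big|\le C\Lambda^{13}\zeta+\frac{C\Lambda^9(\Lambda^4+\ell)}{\zeta^3M}+o(1)=O\Big(\frac1\Lambda+\frac{\Lambda^{55}}M\Big)+o(1).$$
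This tends to zero by Definition 1.3. Integrate over $\theta\in[0,1]$. □

*Proof of Theorem 3.2.* Apply Lemma 3.3 repeatedly, conditioning on the earlier arrays, until the size bound is at most $\ell$. This takes $O(\log\Lambda)$ rounds, and the errors sum to $O(2^{-\ell}\log\Lambda)=o(1)$. Condition on all the arrays and apply Lemma 3.4 to the final family. The planted set becomes a subset of $M$ further independent points. In total we have used $O(M\Delta\log\Lambda)$ independent points. □

**Corollary 3.5.** *Fix $q$. Let $A_0$ be a deterministic $n\times\lceil N/2\rceil$ matrix, and convert points to columns by a fixed Borel map. Suppose that $B=[A_0,Y_\omega]$ fails strong equivalence with probability at least $3/4$. Let $X$ consist of $N'$ independent points from $\pi$, where $N'/(M\Delta\log\Lambda)\to\infty$.*

*Then any sufficient local condition with $q$ terms and support size $m$ is violated by $[A_0,X]$ with probability $1-o(1)$. The error is uniform in $A_0$, the map and the condition.*

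*Proof.* Choose quantiles $r_i$ with
$$\mathrm{Prob}(R_i(B)>r_i)\le\frac1{2q}\le\mathrm{Prob}(R_i(B)\ge r_i).$$
With positive probability, $B$ fails strong equivalence and $R_i(B)\le r_i$ for all $i$. Since $B$ has between $N/2$ and $N$ columns, sufficiency and monotonicity give $\mu(r_1,\dots,r_q)\ge1$.

Let $\mathcal B_i$ consist of the sets of at most $m$ points whose addition to $A_0$ makes $R_i\ge r_i$. By Theorem 3.2, a batch of $\lceil CM\Delta\log\Lambda\rceil$ independent points eventually contains a member of $\mathcal B_i$ with probability at least $1/(3q)$. The number of disjoint batches in $X$ tends to infinity. So with probability $1-o(1)$ we have $R_i([A_0,X])\ge r_i$ for every $i$, and the condition is violated. □

## 4. LIMITS ON THE LOCAL REGION OF STRONG EQUIVALENCE

A sufficient condition for $n$ rows yields one for more rows, with the same Gaussian probability, by applying it to the rescaled first $n$ rows. A local statistic is also a local statistic of any larger support size. In both lower bounds we may therefore take $n$ and $m$ as large as allowed. In particular $n\asymp k\Lambda$.

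Let $A_0$ consist of the first $N_0=\lceil N/2\rceil$ columns of $A$. We use the $\ell^1$-quotient property [15, Ch. 11]: if $N_0\ge2n$, then with probability $1-e^{-\Omega(n)}$ every $y\in\mathbb R^n$ equals $A_0z$ for some $z$ with $\|z\|_1\le C\sqrt{n/\log(eN_0/n)}\,\|y\|$. In our range this reads
$$A_0z=y,\qquad\|z\|_1\le C_2\sqrt k\,\|y\|.\tag{11}$$
On this event, a matrix $B$ containing $A_0$ fails strong equivalence whenever some $h$ and some $|S|\le k$ satisfy
$$\|h_S\|_1-\|h_{S^c}\|_1>C_2\sqrt k\,\|Bh\|.\tag{12}$$
Indeed, (11) with $y=-Bh$ corrects $h$ to a null vector satisfying (1).

Write $\mathcal I(g)=g-1-\log g$.

### 4.1 The Exact Constant

For a symmetric $2\times2$ matrix $G$ and $a,b\ge0$, define
$$D_G(a,b)=1+aG_{11}+bG_{22}+ab\det G,\qquad F_G(a,b)=aG_{11}+bG_{22}-\log D_G(a,b).$$
Suppose $K$ is constant on the blocks of a two-part partition, with values $G_{ij}/k$. If $J$ has $ak$ indices in the first part and $bk$ in the second, then $F(J)=F_G(a,b)$.

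**Lemma 4.1.** *For $t<3/2$, take $g$ from (3) and $c=(2-3g)/g$. For $t\ge3/2$, take $g=1/\min(t,e)$ and $c=0$. Let*
$$G_0=\begin{pmatrix}g-1&-g\\-g&g-c\end{pmatrix}.$$
*On the region $0\le a\le1$, $b\ge0$, $a+b\le t$, we have $D_{G_0}>0$ and $F_{G_0}(a,b)\le(a+b)\varphi(t)$.*

*Proof.* Drop the subscript. Note that $0\le c<g$ and
$$D=1-(1-g)a+(g-c)b-(g-c+gc)ab.$$
Let $\lambda_1,\lambda_2$ be the eigenvalues of $\operatorname{diag}(a,b)^{1/2}G_0\operatorname{diag}(a,b)^{1/2}$. If $a\le3/2$ and $D(a,b)>0$, then $1+\lambda_1$ and $1+\lambda_2$ have positive sum and product. So $F(ya,yb)=\sum_i\mathcal I(1+y\lambda_i)$ is finite and convex for $y\in[0,1]$, and it vanishes at $y=0$. Both claims therefore pass from a point to the segment joining it to the origin.

*Case $t<3/2$.* We check the whole segment $a+b=t$. With $a_*,b_*$ from (4), we have $g-c=g_1/g$ and $g-c+gc=g_2/g$. Hence
$$D=1-(1-g)a-\frac{g_2}g\,b\,(a-a_*)=\frac{g^3}{g_2}-\frac{2g^2}{2-g}(a-a_*)+\frac{g_2}g(a-a_*)^2.$$
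Put $x=(1-c)(a-a_*)\ge-1$. Since $g\le2/3$,
$$D=\frac{g^3}{g_2}\Big(1-x+\Big(\frac{2-g}{2g}\Big)^2x^2\Big)\ge\frac{g^3}{g_2}(1-x+x^2)\ge\frac{g^3}{g_2}e^{-x}.$$
The linear part of $F$ equals $t(3g-2)-x$. Thus $F\le t\varphi(t)$.

*Case $3/2\le t\le e$.* Here $D\ge g$ whenever $a\le1$. On $a+b=t$, with $y=1-a\in[0,1]$,
$$F=\log t+y-\log\big(1+2(t-1)y+y^2\big)\le\log t,$$
because $e^y\le1+y+y^2$. On $a=1$ with $b\le t-1$, the inequality $\log t\le1$ gives
$$F=\log t-\frac{t-1-b}t\le(1+b)\frac{\log t}t.$$

*Case $t>e$.* Again $D\ge g$, and $F(1,b)=(1+b)/e$ for all $b\ge0$. Every ray with $a>0$ meets the line $a=1$, and the case $a=0$ follows by continuity. □

*Proof of Theorem 1.6(b).* Fix a small $\epsilon>0$, and then a fixed $\eta>0$ with $3\eta+10C_2\sqrt\eta<\epsilon$. Put $\sigma=1-\epsilon$, $M_1=\lceil k/(c+\epsilon)\rceil\ge k$ and $M=k+M_1$. On parts of sizes $k$ and $M_1$, let $K$ have block values $G_{ij}/k$, where
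$$G=(1-\eta)\begin{pmatrix}g-1&-g/\sigma\\-g/\sigma&g/\sigma^2-k/M_1\end{pmatrix}.$$
Let $h$ equal $1$ on the first part and $\sigma k/M_1$ on the second.

Direct multiplication shows that $\Sigma_0=I+K/(1-\eta)$ annihilates $h$. On the plane spanned by the indicators of the two parts, $\Sigma_0$ has trace $g+gM_1/(k\sigma^2)>0$. On the orthogonal complement it is the identity. Hence $\Sigma_0\succeq0$, which gives $I+K\succeq\eta I$ and $(I+K)h=\eta h$. Definition 3.1 applies with $d=n$ and constant marks. The planted columns are $Z_i/\sqrt n$.

Let $h_\omega$ be $h$ restricted to $\omega$. Since $\|h\|^2\le2k$ and $p(1-p)\le2\eta$,
$$\mathbb E\big[\|Zh_\omega\|^2/n\ \big|\ p\big]=p^2\eta\|h\|^2+p(1-p)\sum_i(1+K_{ii})h_i^2\le10\eta k.$$
Eventually, with probability at least $3/4$, we have $\|Zh_\omega\|/\sqrt n\le10\sqrt{\eta k}$ and $\omega$ retains at least $(1-3\eta)k$ indices of the first part. Take these indices as $S$. The second part carries $\ell^1$ mass at most $(1-\epsilon)k$, so $h_\omega$ satisfies (12).

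The region in Lemma 4.1 is compact and $D_{G_0}$ is positive there. So for $G$ near $G_0$,
$$|F_G-F_{G_0}|\le C\|G-G_0\|(a+b).$$
Recall that $n\le(\gamma(t)-\varepsilon)k\Lambda$. If $\epsilon$ is small enough, (5) gives $\log\Delta\le(1-\varepsilon')\Lambda+O(\sqrt\Lambda)$ for some fixed $\varepsilon'>0$. Hence $M\Delta\log\Lambda=o(N)$. Condition on any $A_0$ satisfying (11), and apply Corollary 3.5 to the remaining $N-N_0$ columns of $A$. □

### 4.2 The Gap

For the second-order bound, the $k$ large coordinates come from $A_0$ itself and only the small ones are planted.

**Lemma 4.2.** *Suppose $n\asymp k\Lambda$, $g\in[1/4,1/2]$ and $n\mathcal I(g)/2\le k(\Lambda-5)$. With probability tending to one, some set $S$ of $k$ columns of $A_0$ satisfies*
$$\|A_0\mathbf 1_S\|\le(\sqrt g+1/\Lambda)\sqrt k.$$

*Proof.* Take $k$ disjoint groups of $\kappa=\lfloor N_0/k\rfloor\ge e^{\Lambda-1}$ columns. Let $X$ count the sets $S$ with one column from each group and $\|A_0\mathbf 1_S\|^2\le gk$. By Stirling's formula, each set is counted with probability
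$$\mathrm{Prob}(\chi_n^2\le gn)\ge e^{-n\mathcal I(g)/2}/(Cn).$$

Suppose two sets share $j=ak$ columns. Their standardized column sums $V,V'$ are standard Gaussian vectors with coordinatewise correlation $a$. Put $\theta=1/g-1$ and $r=(1-a)/(1+a)$. Markov's inequality applied to $\exp\big(-\theta(\|V\|^2+\|V'\|^2)/(2+2a)\big)$ bounds the probability that both are counted by
$$e^{-n(f(1)+f(r))/2},\qquad f(r)=\log(1+\theta r)-g\theta r.$$
Here $f(1)=\mathcal I(g)$, and $f'(r)/(1-r)=g\theta^2/(1+\theta r)$ is decreasing. So $f$ is a concave function of $2r-r^2$ that vanishes at zero, and
$$f(r)\ge(2r-r^2)\,\mathcal I(g)=\Big(1-\frac{4a^2}{(1+a)^2}\Big)\mathcal I(g).$$
Since $e^{n\mathcal I(g)/(2k)}\le e^{-4}\kappa$, we obtain
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le Cn^2\sum_{j=0}^k\binom kj\kappa^{-j}\,(e^{-4}\kappa)^{4aj/(1+a)^2}.$$
Each term with $a\ge1/8$ is at most $(8e\cdot e^{-4})^j\le1$. The other terms sum to at most $(1+\kappa^{-1/2})^k$. Therefore
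$$\mathrm{Prob}(X>0)\ge\exp\big(-k\kappa^{-1/2}-O(\log n)\big)=e^{-o(k/\Lambda)}.$$

The function $\min_{|S|=k}\|A_0\mathbf 1_S\|/\sqrt k$ is $1$-Lipschitz in the Frobenius norm. By Gaussian concentration, it differs from its median by more than $1/(2\Lambda)$ with probability at most $2e^{-n/(8\Lambda^2)}=e^{-\Omega(k/\Lambda)}$. The median is thus eventually at most $\sqrt g+1/(2\Lambda)$, and the lemma follows. □

*Proof of Theorem 1.4(b).* We may assume $\beta<3/2$, $n=\lfloor n_\beta\rfloor$ and $m\asymp k\Lambda^\tau$. Choose constants with
$$\frac{1+\tau}2<\nu<\nu'<\beta'-\frac12<\beta-\frac12.$$
Define $\lambda$ and $g$ by
$$\lambda^2/2=\Lambda-\beta'\log\Lambda,\qquad\sqrt g+1/\Lambda=(1-1/\Lambda)\,\lambda\sqrt{k/n}.$$
Then $g=k\lambda^2/n+O(1/\Lambda)=1/e+O(\log\Lambda/\Lambda)$. Taylor expansion gives $\mathcal I(g)+(e-1)g=1+O((g-1/e)^2)$, so
$$\frac{n\mathcal I(g)}{2k}=\frac n{2k}-(e-1)\frac{\lambda^2}2+O(1)=\Lambda-(e-1)(\beta-\beta')\log\Lambda+O(1).$$
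Lemma 4.2 applies. With probability tending to one, $A_0$ satisfies (11) and has a set $S$ of $k$ columns with
$$A_0\mathbf 1_S=\alpha v,\qquad\|v\|=1,\qquad0\le\alpha\le(1-1/\Lambda)\,k\lambda/\sqrt n.$$
Condition on such an $A_0$, and fix $S$ and $v$.

Among the other columns $a$ of $A$, select those with $\sqrt n\,\langle a,v\rangle\le-\lambda$. Their number is binomial with mean of order $Ne^{-\lambda^2/2}/\lambda\asymp k\Lambda^{\beta'-1/2}$. With probability tending to one, there are at least $N'=\lfloor k\Lambda^{\nu'}\rfloor$ of them. Given the selection, they are independent and have the form $(z-\xi v)/\sqrt n$. Here $z$ is standard Gaussian in $v^\perp$, and $\xi$ is an independent standard normal conditioned on $\xi\ge\lambda$. We regard these columns as points $(z,\xi)$, with $d=n-1$.

In Definition 3.1 take
$$M=\lceil k\Lambda^\nu\rceil,\qquad\eta=\Lambda^{-4},\qquad K=-(1-\eta)\mathbf 1\mathbf 1^T/M.$$
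For $|J|=j\le m$ we eventually have $j\le M/2$, so $F(J)=\mathcal I(1-(1-\eta)j/M)\le(j/M)^2$. Also $x_j\le Cm\log\Lambda$. Since $2\nu>1+\tau$, we have $nm\log\Lambda=o(M^2)$. Thus (5) gives $\Delta=O(1)$, and $N'/(M\Delta\log\Lambda)\to\infty$.

It remains to show that $B=[A_0,Y_\omega]$ fails strong equivalence. We have $\mathbb E\|Z\mathbf 1_\omega\|^2\le3\eta Mn$. With probability tending to one, therefore, $|\omega|\ge M/2$ and $\|Z\mathbf 1_\omega\|^2\le\Lambda\eta Mn$. Let $h$ equal $1$ on $S$, equal
$$w=\frac{\alpha\sqrt n}{\sum_{i\in\omega}\xi_i}$$
on the planted columns, and vanish elsewhere. Since $\xi_i\ge\lambda$, we have $\|h_{S^c}\|_1=w|\omega|\le(1-1/\Lambda)k$, and so $w\le2k/M$. The components of $Bh$ along $v$ cancel, leaving
$$\|Bh\|=\frac{w\|Z\mathbf 1_\omega\|}{\sqrt n}\le2k\sqrt{\Lambda\eta/M}\le2\sqrt k\,\Lambda^{-3/2}.$$
The left side of (12) is at least $k/\Lambda$, so (12) holds eventually.

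By Corollary 3.5, $A_0$ together with $N'$ selected columns violates the condition with probability tending to one. Adding the remaining columns cannot decrease any $R_i$. □

### 4.3 Proportional Growth and Constants of Proportionality

*Proof of Corollary 1.7.* Suppose a claimed bound fails along a sequence $\delta_i\to0$. From the $i$th offending proportional-growth sequence, choose a term so late that $k\ge e^\Lambda$ and that $n/k$ and $\Lambda$ are within $1/i$ of their limits. If the sequence violates an impossibility claim, choose a term where the condition has probability at least $1/2$. If it violates an achievability claim, choose a term where the failure probability exceeds $2e^{-k}$. The chosen terms satisfy Definition 1.3, so Theorems 1.4 and 1.6 apply to them. It remains to convert the thresholds.

Put $l=\log(1/\delta)$. The limit of $\Lambda$ is $l+\log(1/\rho)$, which is $(1+o(1))l$ when $1\le1/\rho=O(l)$. The first assertion now follows from Theorem 1.6.

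When $1/\rho\asymp l$, we have $n_\beta/k=c_\beta+O(1)$, where
$$c_\beta=2el+\big(2e-2(e-1)\beta\big)\log l.$$
When $1/\rho\le l$, the inequality $n\le n_\beta$ is immediate. Thus Theorem 1.4(b), applied with a slightly smaller $\beta$, gives $1/\rho_S^{loc}\ge c_\beta$ for each $\beta>1+\tau/2$ and all small $\delta$. Theorem 1.4(a) and monotonicity in $k$ give $1/\rho_S\le c_\beta$ for each $\beta<3/2$ and all small $\delta$. Subtracting proves the second assertion. □

Table 1 lists the best constant of proportionality between $n$ and $k\log(N/k)$ for several support sizes.

| Support size | $k$ | $3k/2$ | $2k$ | $tk$, $t\ge e$ fixed |
|---|---|---|---|---|
| $\gamma$ | $13.05$ | $7.40$ | $5.77$ | $2e\approx5.44$ |

Table 1: *Optimal constants for local conditions at high undersampling, rounded to two decimals.*

The customary support size $2k$ costs about 6% more measurements than the polytope analysis, whatever statistic is used. The leading constant $2e$ first becomes attainable at support size $ek$. Even then, Corollary 1.7 shows that the local phase transition lies strictly below the true one for all sufficiently small $\delta$.

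We have not shown that the coefficient $(e-1)(1-\tau)$ in this gap is optimal. Our lower bounds also make no claim at moderate undersampling, such as $\delta=1/2$.
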